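# Minimax Conservative Policy Optimization via Smoothed Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that learns online is often required to keep its cumulative return above a fraction $1-\alpha$ of the return of a baseline. Existing regret bounds for this problem in policy optimization assume a bounded Rényi divergence between all pairs of policies, and they diverge as $\alpha\to0$. We give a model-free algorithm that needs no divergence assumption and does not know the baseline value $\mu_b$. Suppose there are $K$ policies with chi-squared capacity $C$, and the optimal one is at chi-squared divergence $V$ from the baseline. Over an explicit range of parameters, we show that the minimax regret at confidence $1-\delta$ is
$$\Theta\Big(\sqrt{CT\ell}+\min\Big\{\frac{C\ell}{\alpha\mu_b},\ \sqrt{VT\ell}\Big\}\Big),\qquad \ell=\log(K/\delta),$$
and that our algorithm attains it. Under the assumption of earlier work, the term paid for conservativeness disappears from the regret bound, even at $\alpha=0$. The upper bounds extend to compact parameter spaces.

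## 1 Introduction

In policy optimization (PO), an agent searches a parametric family of policies for one with a high expected return. When the search takes place on a running system, each poor policy that is tried has a real cost. Such a system usually already has an acceptable policy, the baseline. Conservative exploration asks the agent to learn while its cumulative expected return stays, at all times, above a fraction $1-\alpha$ of what the baseline would have earned.

The usual solution is to play the baseline until enough slack has built up to pay for exploration. Slack accumulates at rate $\alpha\mu_b$, so the regret contains a term proportional to $1/(\alpha\mu_b)$. In PO, however, a trajectory of the baseline also carries information about other policies, so waiting is itself a way of learning. This paper determines what that information is worth.

The constraint was introduced for multi-armed bandits by Wu et al. (2016). It was extended to linear bandits by Kazerouni et al. (2017) and to tabular reinforcement learning by Garcelon et al. (2020a), and Yang et al. (2022) gave general reductions for these settings. For PO, Azize and Gaizi (2021) made the OPTIMIST algorithm of Papini et al. (2019) conservative. With $K$ policies whose exponentiated 2-Rényi divergences are at most $v$, their regret bound is $\tilde O(\sqrt{vT}+Kv/(\alpha\mu_b))$. The closest later result is that of Daoudi et al. (2023). Their second term is $\Delta_b/(\alpha\mu_b(\Delta_b+\alpha\mu_b))$ times powers of $v$ and of logarithms, where $\Delta_b$ is the gap of the baseline. Both results need a uniform divergence bound and are vacuous at $\alpha=0$.

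Without the constraint, the problem is known as bandits with mediator feedback (Metelli et al., 2021). Eldowa et al. (2024) bounded the expected regret by $O(\sqrt{CT\log K}+\log K)$, where the capacity $C$ is at most $\min\{v,K\}-1$. Drazkowski et al. (2026) obtained bounds in terms of other complexity measures for a known, finite outcome model.

We prove three results.

1. Under the assumption of Azize and Gaizi, regret $O(\sqrt{vT\log(K\log T/\delta)})$ is achievable for every $\alpha\in[0,1]$. The conservative term can also be removed under the weaker moment assumption of Daoudi et al.
2. With no divergence assumption, the same algorithm replaces $v$ by $C$. Its price for conservativeness is the smaller of the cost of waiting for slack and the cost of finding an improvement in the baseline's own samples.
3. A lower bound matches this rate up to a universal constant, jointly in all the parameters, over the range stated in Corollary 9.

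## 2 Preliminaries

### 2.1 The Policy Optimization Problem

We use the model of Papini et al. (2019). Each arm $x\in\mathcal X$ has a density $p_x$ with respect to a common measure on a sample space $\mathcal Z$. A payoff function $f$ on $\mathcal Z$ defines the values $\mu(x)=\mathbb E_{z\sim p_x}[f(z)]$. In round $t=1,2,\dots$, the agent chooses $x_t$ and observes $z_t\sim p_{x_t}$ and $f(z_t)$.

In action-based PO, $x$ is a policy parameter and $z$ is a trajectory. In parameter-based PO, $x$ indexes a hyperpolicy $\nu_x$, and $z$ consists of a parameter $\theta\sim\nu_x$ and a trajectory of the policy $\pi_\theta$. In both cases the unknown dynamics cancel in the ratios $p_x(z)/p_{x'}(z)$.

Let $\chi^2(p\|p')=\int p^2/p'-1$, with value $+\infty$ unless $p\ll p'$. For a finitely supported distribution $q$ on $\mathcal X$, write $p_q=\sum_xq(x)p_x$ and $\mu(q)=\sum_xq(x)\mu(x)$. Define
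$$v=1+\sup_{x,x'}\chi^2(p_x\|p_{x'}),\qquad C=\sup_q\sum_{x:\,q(x)>0}q(x)\,\chi^2(p_x\|p_q).$$
Azize and Gaizi assume $v<\infty$. They allow mixtures in the second argument, which gives the same supremum by convexity. The quantity $C$ is the capacity of Eldowa et al. (2024). As those authors observe, convexity and the inequality $\sum_xq(x)p_x^2\le p_q\sup_xp_x$ give
$$C\le v-1,\qquad C\le\int\sup_xp_x-1\le|\mathcal X|-1.\tag{1}$$

Except in Section 5.2 and the first example of Section 6, $\mathcal X$ has $K\ge2$ elements. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$. A fraction with denominator zero and a minimum over the empty set both equal $+\infty$.

### 2.2 Smoothed Importance Sampling Estimation

We need one concentration inequality. Let $X_1,X_2,\dots$ be positive, integrable and adapted to a filtration $(\mathcal F_i)$. The product $\prod_{i\le n}X_i/\mathbb E[X_i|\mathcal F_{i-1}]$ is a nonnegative martingale of mean one. By the inequality of Ville (1939), the probability that it ever exceeds $e^\ell$ is at most $e^{-\ell}$. Since $\log a\le a-1$, with probability at least $1-e^{-\ell}$,
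$$\sum_{i\le n}\log X_i\le\sum_{i\le n}\big(\mathbb E[X_i|\mathcal F_{i-1}]-1\big)+\ell\qquad\text{for all }n.\tag{2}$$
We also use
$$\frac1{1+a}=1-a+\frac{a^2}{1+a}\le1-a+2a^2\qquad(a\ge-1/2).\tag{3}$$

Fix $\delta\in(0,1)$ and put $\ell_j=\log(12Kj^2/\delta)$ for $j\ge1$. For numbers $Y_1,\dots,Y_n\ge-1$, define
$$\mathrm{Low}(Y_{1:n})=\max\Big\{0,\ \max_{j\ge1:\ 2^j\le n}\ \frac{2^j}{n}\Big(\sum_{i\le n}\log(1+2^{-j}Y_i)-\ell_j\Big)\Big\},$$
with $\mathrm{Low}=0$ when $n\le1$.

This is a lower confidence bound on the positive part of the mean. Unlike the bounds used by OPTIMIST, it can be computed without knowing any divergence. The construction comes from logarithmic smoothing (Sakhi et al., 2024) and from confidence sequences based on betting (Waudby-Smith and Ramdas, 2024).

## 3 Problem Formalization

**Assumption 1.** The baseline $x_b$ belongs to $\mathcal X$, and $f$ takes values in $[0,1]$. At an observed sample $z$, the agent can compute the vector $(p_x(z))_{x\in\mathcal X}$ up to a common factor.

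We write $p_b=p_{x_b}$ and $\mu_b=\mu(x_b)$. The agent need not know $\mu_b$. Let $g(x)=\mu(x)-\mu_b$ be the gain of $x$ over the baseline. Given $\alpha\in[0,1]$, the conservative constraint is
$$\sum_{s=1}^t\mu(x_s)\ge(1-\alpha)\,t\,\mu_b\qquad\text{for all }t.\tag{4}$$
Equivalently, the budget $B_t=\alpha\mu_bt+\sum_{s\le t}g(x_s)$ is never negative.

Fix an optimal arm $x^\star$, with value $\mu^\star$. Let $\Delta(x)=\mu^\star-\mu(x)$ and $\Delta_b=\Delta(x_b)$, and let $\Delta_{\min}$ be the smallest positive gap. The goal is to satisfy (4) with high probability while minimizing
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Delta(x_t).$$
We measure how well the baseline covers an arm by $V(x)=\chi^2(p_x\|p_b)\in[0,\infty]$, and put $V^\star=V(x^\star)$.

**Remark 2.** Bounded nonnegative payoffs reduce to Assumption 1 by scaling. Signed payoffs do too when $\mu_b>0$ is known, as it is for Azize and Gaizi. Replace $f$ by $(f+\|f\|_\infty)/(2\|f\|_\infty)$ and $\alpha$ by $\alpha\mu_b/(\mu_b+\|f\|_\infty)$. This leaves (4) unchanged and divides the regret by $2\|f\|_\infty$.

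## 4 Algorithms

The method has two parts. An explorer ignores the constraint but announces a bound on its own regret. A conservative rule decides when the explorer may act.

The explorer combines exponential weights, as in EXP4 (Auer et al., 2002), with policy elimination (Dudík et al., 2011). The logarithm in its update supplies an optimistic bias, similar to that of implicit exploration (Neu, 2015). The weights use the loss $2-r$ instead of $1-r$. The extra unit keeps every active arm well enough covered that bad arms can be eliminated.

> **Algorithm 1: Explorer**
>
> Start with epoch index $j=2$, active set $\mathcal A=\mathcal X$, and $F_x=S_x=0$ for all $x$. One step consists of the following.
>
> 1. Let $q(x)\propto e^{-F_x}$ on $\mathcal A$. Draw $y\sim q$, play it, and observe $z$ and $r=f(z)$.
> 2. For each $x\in\mathcal A$, put $u_x=2^{-j}\big(p_x(z)/p_q(z)-1\big)$. Add $\log(1+(2-r)u_x)$ to $F_x$, and add $\log(1+(1-r)u_x)$ to $S_x$.
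> 3. Remove from $\mathcal A$ all arms with $S_x>\ell_j$, unless this would empty $\mathcal A$.
> 4. If $W:=\sum_{x\in\mathcal A}e^{-F_x}>e^{3\ell_j}$, increase $j$ by one and reset all $F_x$ and $S_x$ to zero.

From now on, $y_i$ and $z_i$ denote the arm and the sample of the explorer's $i$-th step, and $J_i$ is the epoch of that step. The announced regret bound is
$$\rho_n=20\cdot2^{J_n}\ell_{J_n}.$$
It is known before step $n$ is made.

The conservative rule also stores samples $z'_1,z'_2,\dots$ of the baseline. With $h_i=(p_{y_i}-p_b)/(p_{y_i}+p_b)$, define
$$Y^\mu_i=f(z_i'),\qquad Y_i^x=\Big(\frac{p_x(z'_i)}{p_b(z_i')}-1\Big)f(z_i'),\qquad Y_i^\Delta=\frac{h_i(z_i)f(z_i)+h_i(z_i')f(z'_i)}2 .$$
After $n$ explorer steps and $m$ stored samples, the lower bounds on $\mu_b$, on the positive part of $g(x)$, and on $\Delta_b$ are
$$\check\mu=\mathrm{Low}(Y^\mu_{1:m}),\qquad\check g(x)=\mathrm{Low}(Y^x_{1:m}),\qquad\check\Delta=2\,\mathrm{Low}\big(Y^\Delta_{1:\min\{n,m\}}\big).$$
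Note that $\check g(x_b)=0$.

> **Algorithm 2: Conservative Explorer**
>
> Input: $x_b$, $\alpha$, $\delta$. Start with $n=m=0$ and credit $H=0$. In each round $t$:
>
> 1. Compute $\check B_t=\alpha\check\mu t+H+(n+1)\check\Delta-\rho_{n+1}$.
> 2. If $n+1\le\alpha t$ or $\check B_t\ge0$, make one step of Algorithm 1 and increase $n$ by one.
> 3. Otherwise the round is a *fallback round*.
>    - In the 1st, 3rd, 5th, … fallback round, play $x_b$, store the sample, and increase $m$ by one.
>    - In the 2nd, 4th, 6th, … fallback round, play $\hat x\in\arg\max_x\check g(x)$, with ties broken in favour of $x_b$. Add $\check g(\hat x)$ to $H$ and discard the sample.

Testing a pessimistic budget is the idea of Wu et al. (2016). Regret bounds are used to control the budget by Wu et al., by Yang et al. (2022) and by Deb et al. (2026). Playing a certified arm in place of the baseline appears in Thomas et al. (2015), Jagerman et al. (2020), Garcelon et al. (2020b) and Azize and Gaizi (2021). Here the certified gains $H$ pay for the explorer's steps, which allows exploration even when $\alpha=0$.

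## 5 Regret Analysis

All proofs are in the appendix.

### 5.1 Discrete arm set

Let $L=\ell_{\lceil\log_2(8KT)\rceil}$, so that $L\lesssim\log(K/\delta)+\log\log(3T)$.

**Theorem 3.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 satisfies (4) and, for all $T\ge1$,
$$\mathrm{Regret}(T)\lesssim L+\min\Big\{\sqrt{CTL},\ \frac{CL}{\Delta_{\min}}\Big\}+\min\{T\Delta_b,\ L\,\Gamma\},$$
where
$$\Gamma=\min\Bigg\{\frac{C+\Delta_b}{\alpha\mu^\star},\ \ \min_{x:\,g(x)>0}\Big(\frac{\Delta_bV(x)}{g(x)^2}+\frac{C+\Delta_b}{g(x)}\Big)\Bigg\}.$$

The algorithm is given none of $T$, $C$, $V(\cdot)$, $\mu_b$ or the gaps.

The first entry of $\Gamma$ is the cost of waiting for slack. It has $\mu^\star$ in the denominator, where the earlier bounds have $\mu_b$. The second entry does not involve $\alpha$. It is finite as soon as the baseline covers one arm better than itself, and that arm need not be optimal.

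**Corollary 4.** On the event of Theorem 3, for all $T$,
$$\mathrm{Regret}(T)\lesssim L+\sqrt{CTL}+\min\Big\{\frac{(C+\Delta_b)L}{\alpha\mu^\star},\ \sqrt{\frac{(C+1)TL}{\alpha}},\ \sqrt{V^\star TL}\Big\}.\tag{5}$$
If $v<\infty$, then for every $\alpha\in[0,1]$,
$$\mathrm{Regret}(T)\lesssim\min\Big\{\sqrt{vTL},\ \frac{vL}{\Delta_{\min}}\Big\}.\tag{6}$$

Up to a constant, (6) is no larger than the unconstrained term alone in the bound of Azize and Gaizi (2021).

Daoudi et al. (2023) also allow Rényi divergences of order $1+\epsilon$. The same algorithm removes the conservative term there too, without knowing $\epsilon$.

**Proposition 5.** Let $\epsilon\in(0,1]$ and suppose $M=\max_{x,x'}\int p_x^{1+\epsilon}p_{x'}^{-\epsilon}<\infty$. On the event of Theorem 3, for every $\alpha\in[0,1]$ and all $T$,
$$\mathrm{Regret}(T)\lesssim(MT)^{\frac1{1+\epsilon}}L^{\frac{\epsilon}{1+\epsilon}}.$$

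### 5.2 Compact arm set

Let $\mathcal X\subseteq[-D,D]^d$ be compact. We keep the Lipschitz assumption of Azize and Gaizi and drop their divergence assumption.

**Assumption 6.** There is $P>0$ such that $|\mu(x)-\mu(x')|\le P\|x-x'\|_1$ for all $x,x'\in\mathcal X$.

Given the horizon $T$, divide the box into $T^d$ equal cubes. Let $\tilde{\mathcal X}$ consist of $x_b$ and one point of $\mathcal X$ from each cube that meets $\mathcal X$.

**Theorem 7.** Let $L'=d\log(2T)+\log(1/\delta)$ and $\bar V=\sup_xV(x)$. Under Assumptions 1 and 6, with probability at least $1-\delta$, Algorithm 2 run on $\tilde{\mathcal X}$ satisfies (4) and
$$\mathrm{Regret}(T)\lesssim PDd+L'+\sqrt{CTL'}+\min\Big\{\frac{(C+1)L'}{\alpha\mu_b},\ \sqrt{\frac{(C+1)TL'}\alpha},\ \sqrt{\bar VTL'}\Big\}.$$
In particular, $\mathrm{Regret}(T)\lesssim PDd+\sqrt{vTL'}$ for every $\alpha\in[0,1]$.

As with earlier discretizations, the running time is exponential in $d$.

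### 5.3 Lower bound

The next result applies to every algorithm, even one that knows the hyperpolicies, $\mu_b$, $\Delta_b$ and $T$.

**Theorem 8.** Let $\alpha\in[0,1]$, $\mu_b\in(0,1/2]$, $\delta\in(0,1/16]$ and $T\ge1$. Suppose
$$16\mu_b\le C_0\le V_0\le\infty,\qquad K\ge16C_0/\mu_b,\qquad 0<\Delta\le\mu_b/8,$$
and put $\Lambda=\log\big(\mu_bK/(C_0\delta)\big)$. There is a family of parameter-based PO problems, sharing the same $K$ hyperpolicies, with these properties.

- Each problem has baseline value $\mu_b$, gaps $\Delta_b=\Delta_{\min}=\Delta$, capacity $C\le C_0$, and $v-1\le V_0$.
- For every algorithm there is a problem in the family on which, with probability greater than $2\delta$, the algorithm either violates (4) by round $T$ or has
$$\mathrm{Regret}(T)\gtrsim\min\Big\{T\Delta,\ \frac{C_0\Lambda}\Delta+\min\Big\{\frac{C_0\Lambda}{\alpha\mu_b},\frac{V_0\Lambda}{\Delta}\Big\}\Big\}.$$

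The construction hides one good arm among arms with randomly overlapping supports. This device is familiar from lower bounds for bandits with expert advice (Kale, 2014; see Ito, 2024, and Chase et al., 2025, for the sharp logarithm in that problem). We add a baseline with adjustable coverage and a stopping argument for the constraint.

To state the minimax rate, consider all problems satisfying Assumption 1 with $K$ arms, baseline value $\mu_b$, $C\le C_0$ and $V^\star\le V_0$. Call $R$ achievable if some algorithm, on each of these problems and with probability at least $1-\delta$, satisfies (4) up to round $T$ and has $\mathrm{Regret}(T)\le R$. Let $R^\star$ be the infimum of the achievable values.

**Corollary 9.** Let $\alpha,\mu_b,\delta,C_0,V_0$ be as in Theorem 8, and suppose $K\ge(C_0/\mu_b)^2$ and $K/\delta\ge\log T$. Put $\ell=\log(K/\delta)$ and
$$\mathcal R=\sqrt{C_0T\ell}+\min\Big\{\frac{C_0\ell}{\alpha\mu_b},\ \sqrt{V_0T\ell}\Big\}.$$
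If $\mathcal R\le\mu_bT$, then $\mathcal R\lesssim R^\star\lesssim\mathcal R$, and Algorithm 2 attains the upper bound.

The hard problems have $v-1\le V_0$. Taking $C_0=V_0\ge8$ therefore shows that the rate $\sqrt{vTL}$ in (6) is also optimal in this range.

## 6 Examples

We report no simulations. The following two cases can be computed directly.

**Gaussian hyperpolicies.** Let $\nu_x=\mathcal N(x,\sigma^2I_d)$ with $x\in[-D,D]^d$. Then $v=\exp(4dD^2/\sigma^2)$, whereas (1) gives
$$C+1\le\Big(1+\frac{2D}{\sigma\sqrt{2\pi}}\Big)^d.$$
For $d=2$ and $D=3\sigma$, the bound of Azize and Gaizi involves $v=e^{72}$, while Theorem 7 applies with $C<11$.

**Deterministic policies.** Consider one-step episodes with a random state and $A$ actions. Suppose the baseline gives every action probability at least $\varepsilon/A$, and the other $K-1$ policies are deterministic. Then $v=\infty$, so the earlier theorems on conservative PO do not apply. Since $C+1\le A$ and $V^\star\le A/\varepsilon$, inequality (5) gives
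$$\mathrm{Regret}(T)\lesssim L+\sqrt{ATL}+\min\Big\{\frac{AL}{\alpha\mu^\star},\ \sqrt{\frac{ATL}{\max\{\alpha,\varepsilon\}}}\Big\}.$$
In the last term, randomization in the baseline plays the same role as slack in the constraint.

## 7 Conclusion

We have determined the minimax regret of conservative policy optimization in the range of Corollary 9. The capacity of the policy set governs the cost of learning. The constraint adds the smaller of the cost of waiting for slack and the cost of learning from the baseline. One algorithm, which uses only likelihood ratios, adapts to both.

The lower bound is a worst case over policy sets. It does not cover $C_0<16\mu_b$, $V_0<C_0$ or $\Delta_b>\mu_b/8$, and we do not claim optimality there. Our constants are large, and an efficient algorithm for compact arm sets remains to be found.

# Appendix

## A Proof of Theorem 3

### A.1 The good event

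The explorer uses only its own samples. We may therefore generate in advance an infinite run $(y_i,z_i)_{i\ge1}$ of Algorithm 1 and an independent i.i.d. sequence $(z_i')_{i\ge1}$ from $p_b$. Algorithm 2 reveals these two sequences in order.

Let $\mathcal E$ be the event on which all of the following instances of (2) hold.

**(a)** For each $j\ge2$, at level $\ell_j$ and in the explorer's filtration, take as $X_i$ each of these quantities from step $i$:

- $1+ru_x$ and $1+(1-r)u_x$, for each arm $x$;
- $1+(2-r)u_{x^\star}$;
- $Z:=\sum_{x\in\mathcal A}q(x)/(1+(2-r)u_x)$, with $\mathcal A$ the active set at the start of the step.

Set $X_i=1$ if step $i$ is not in epoch $j$, or if the arm concerned is inactive at the start of the step.

**(b)** At level $\ell_1$ and in the same filtration, take $X_i=e^{\Delta(y_i)}$.

**(c)** For each $j\ge1$, at level $\ell_j$, take $X_i=1+2^{-j}Y_i$ and $X_i=(1+2^{-j}Y_i)^{-1}$. Here $Y$ is any of the $K+1$ sequences $Y^\mu$, $Y^\Delta$ and $Y^x$ with $x\ne x_b$. The field $\mathcal F_{i-1}$ is generated by $(y_k,z_k,z'_k)_{k<i}$ and $y_i$.

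There are at most $4K+5\le7K$ instances at each level. Hence
$$\mathbb P(\mathcal E^c)\le\sum_{j\ge1}\frac{7\delta}{12j^2}\le\delta.$$
We work on $\mathcal E$ for the rest of the proof. The event does not depend on $T$.

### A.2 The explorer

**Lemma 10.** For all $n$, we have $\sum_{i\le n}\Delta(y_i)\le\rho_n$. For $n\le T$,
$$\rho_n\le\bar\rho(n):=80L+160\sqrt{CnL},\qquad\sum_{i\le n}\Delta(y_i)\le80L+\frac{3840\,CL}{\Delta_{\min}}.$$

*Proof.* Fix an epoch $j$, and write $\eta=2^{-j}\le1/4$ and $\ell=\ell_j$. Consider the state after $k$ steps of the epoch, before any reset. For an arm $x$ that was active at the start of each of these steps, define the sums over these steps
$$G_x=\sum\big(\mu(x)-\mu(q)\big),\qquad U_x=\sum\log(1+ru_x).$$
Given the past, $z$ has density $p_q$, and $p_x\ll p_q$ for active $x$. Thus $\mathbb E[u_x]=0$ and $\mathbb E[ru_x]=\eta(\mu(x)-\mu(q))$. By (a),
$$U_x\le\eta G_x+\ell,\qquad S_x\le-\eta G_x+\ell,\qquad F_{x^\star}\le-\eta G_{x^\star}+\ell.\tag{7}$$
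Since $G_{x^\star}\ge0$, we have $S_{x^\star}\le\ell$, so $x^\star$ is never removed. The exception in line 3 therefore never applies, and every arm that remains active has $S_x\le\ell$.

*Regret within an epoch.* Before each step, $W\le e^{3\ell}$. This includes the first step of the epoch, where $W\le K\le e^\ell$. Line 2 multiplies $W$ by $Z$, and $Z\le2$ because $(2-r)u_x\ge-1/2$. Line 3 can only decrease $W$. Hence $W\le e^{4\ell}$ after the step, and $F_x\ge-4\ell$ for every active $x$. By (7),
$$\eta G_{x^\star}\le5\ell.\tag{8}$$

*Gaps of active arms.* If $a$ and $b$ have the same sign, then $(1+a)(1+b)\ge1+a+b$. Using this twice gives
$$(1+ru_x)(1+(1-r)u_x)^2\ge1+(2-r)u_x.$$
For active $x$ it follows that $U_x\ge F_x-2S_x\ge-6\ell$, and then $\eta G_x\ge-7\ell$ by (7). Together with (8),
$$\eta k\Delta(x)=\eta(G_{x^\star}-G_x)\le12\ell.\tag{9}$$

*Length of an epoch.* By (3) and the definition of $C$, the conditional mean of $Z$ is at most $1+8\eta^2C$. By (a),
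$$\log W\le\log K+\sum\log Z\le2\ell+8\eta^2Ck.$$
If the epoch ends after $k$ steps, then $\log W>3\ell$, so
$$\ell_j<8\cdot4^{-j}Ck.\tag{10}$$
By (9) and (10), every arm that survives epoch $j$ has
$$\Delta(x)<96\cdot2^{-j}C.\tag{11}$$

*Summing over epochs.* Let $J=J_n$, and let $q_i$ be the distribution used in step $i$. Summing (8) gives $\sum_{i\le n}(\mu^\star-\mu(q_i))\le10\cdot2^J\ell_J$. Since $e^a-1\le(e-1)a$ on $[0,1]$, (b) yields
$$\sum_{i\le n}\Delta(y_i)\le10(e-1)2^J\ell_J+\ell_1\le\rho_n.$$

Now let $n\le T$. If $J=2$, then $\rho_n\le80L$. If $J>2$, then (10) gives $4^{J-1}\ell_{J-1}<8Cn$. Since $C\le K$, this implies $2^J\le8KT$, and so $\ell_J\le L$. Using also $\ell_J\le2\ell_{J-1}$, we get $(2^J\ell_J)^2\le64CnL$. Thus $\rho_n\le\bar\rho(n)$.

Finally, let $n'\le n$ be the last step that plays a suboptimal arm. If there is none, the regret is zero. Otherwise (11) gives $2^{J_{n'}}\le\max\{4,192C/\Delta_{\min}\}$. The regret of the first $n$ steps is at most $\rho_{n'}$, which proves the last claim. ∎

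### A.3 The lower confidence bounds

**Lemma 11.** Let $Y$ be one of the sequences in (c), and let $\bar Y_n=\frac1n\sum_{i\le n}\mathbb E[Y_i|\mathcal F_{i-1}]$.

1. For all $n\ge1$, $\mathrm{Low}(Y_{1:n})\le\max\{0,\bar Y_n\}$.
2. Suppose $\mathbb E[Y_i^2|\mathcal F_{i-1}]\le\sigma^2$ for all $i$, and $\bar Y_n\ge\gamma$ for some $\gamma\in(0,1]$. If $128L(\sigma^2+\gamma)/\gamma^2\le n\le T$, then $\mathrm{Low}(Y_{1:n})\ge\gamma/2$.

*Proof.* Part 1 is (c) for $X_i=1+2^{-j}Y_i$.

For part 2, let $j\ge1$ be the least integer with $2^j\ge8\sigma^2/\gamma$. Then
$$2^j\le16(\sigma^2+\gamma)/\gamma\le n\gamma/(8L).$$
In particular $2^j\le n$ and $\ell_j\le L$. By (3) and (c) for $X_i=(1+2^{-j}Y_i)^{-1}$,
$$\sum_{i\le n}\log(1+2^{-j}Y_i)\ge2^{-j}n\bar Y_n-2\cdot4^{-j}n\sigma^2-\ell_j.$$
Therefore
$$\mathrm{Low}(Y_{1:n})\ge\bar Y_n-2\cdot2^{-j}\sigma^2-\frac{2\cdot2^jL}n\ge\gamma-\frac\gamma4-\frac\gamma4.\qquad∎$$

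The three kinds of sequence have the following conditional moments.

- $Y_i^\mu$ has mean $\mu_b$ and second moment at most $\mu_b$.
- $Y^x_i$ has mean $\int_{\{p_b>0\}}p_xf-\mu_b\le g(x)$. If $V(x)<\infty$, the mean equals $g(x)$ and the second moment is at most $V(x)$.
- $Y_i^\Delta$ lies in $[-1,1]$ and has mean $\frac12\int h_if\,(p_{y_i}+p_b)=g(y_i)/2\le\Delta_b/2$. Its second moment is at most
$$\frac12\int\frac{(p_{y_i}-p_b)^2}{p_{y_i}+p_b}\le C.$$
The last inequality holds because its left side is the sum in the definition of $C$, for $q$ uniform on $\{y_i,x_b\}$.

By Lemma 11(1) and the tie-breaking rule, in every round
$$\check\mu\le\mu_b,\qquad\check\Delta\le\Delta_b,\qquad0\le\check g(\hat x)\le g(\hat x).\tag{12}$$

### A.4 The constraint

We show $B_t\ge0$ by induction, starting from $B_0=0$. By (12), the arm played in a fallback round has nonnegative gain, so the budget does not decrease in such a round.

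Suppose instead that round $t$ makes explorer step $n+1$. By (12), the earlier fallback rounds have total gain at least $H\ge0$. Hence
$$B_t\ge\alpha\mu_bt+H+\sum_{i\le n+1}g(y_i).$$
The sum is at least $-(n+1)\mu_b$ because $f\ge0$. So $B_t\ge0$ if $n+1\le\alpha t$.

By Lemma 10, the sum is also at least $(n+1)\Delta_b-\rho_{n+1}$, which with (12) gives $B_t\ge\check B_t$. So $B_t\ge0$ if $\check B_t\ge0$. This proves (4).

### A.5 The number of fallback rounds

Write $\Delta=\Delta_b$, and let $N$ be the number of fallback rounds up to round $T$. Each costs at most $\Delta$, so we may assume $\Delta>0$ and $N\ge1$.

Let $t\le T$ be the last of these rounds. Take $n$, $m$, $H$ and the confidence bounds at the start of round $t$. Then $n+1\le T$ and $N\le2m+1$. Put
$$n_0=\big\lceil10^6L(C+\Delta)/\Delta^2\big\rceil.$$
For $k\ge n_0$ we have $L\le10^{-6}k\Delta$ and $CL\le10^{-6}k\Delta^2$, and therefore
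$$\bar\rho(k)\le k\Delta/4.\tag{13}$$

**Step 1: $\min\{n,m\}<n_0$.** Suppose that $k=\min\{n,m\}\ge n_0$. By Lemma 10 and (13),
$$\bar Y^\Delta_k=\frac1{2k}\Big(k\Delta-\sum_{i\le k}\Delta(y_i)\Big)\ge\frac{3\Delta}8.$$
Lemma 11(2), with $\gamma=\Delta/4$ and $\sigma^2=C$, gives $\check\Delta\ge\Delta/4$. Then $(n+1)\check\Delta\ge\rho_{n+1}$ by (13), so $\check B_t\ge0$. This is impossible in a fallback round.

If $m<n_0$, then $N\le2n_0$. In Steps 2 and 3 we assume $m\ge n_0$. Then $n+1\le n_0$, and $\rho_{n+1}\le\bar\rho(n_0)\le n_0\Delta/4$. Both tests failed in round $t$, so
$$\alpha t<n_0,\qquad\alpha\check\mu t+H<n_0\Delta/4.\tag{14}$$

**Step 2: the bound from slack.** Let $\alpha>0$. If $\mu_b\le\Delta$, then $\mu^\star\le2\Delta$, and we use the first inequality of (14). If $\mu_b>\Delta$, then $m\ge n_0\ge256L/\mu_b$. Lemma 11(2), with $\gamma=\sigma^2=\mu_b$, gives $\check\mu\ge\mu_b/2\ge\mu^\star/4$, and we use the second inequality of (14). In both cases
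$$N\le t\le\frac{2n_0\Delta}{\alpha\mu^\star}.\tag{15}$$

**Step 3: the bound from a covered improvement.** Let $g(x)>0$ and $V(x)<\infty$. Put
$$m_x=\big\lceil128L(V(x)+g(x))/g(x)^2\big\rceil.$$
The $k$-th even-numbered fallback round takes place with $k$ stored samples. By Lemma 11(2), it adds at least $g(x)/2$ to $H$ whenever $k\ge m_x$.

Let $k'=\lfloor(N-1)/2\rfloor$ be the number of even-numbered fallback rounds before round $t$. By (14),
$$(k'+1-m_x)\,g(x)/2\le H<n_0\Delta/4.$$
Since $N\le2(k'+1)$,
$$N\le2m_x+\frac{n_0\Delta}{g(x)}.\tag{16}$$

**Step 4: the regret.** Either $N\le2n_0$, or both (15) and (16) hold. Since $n_0\Delta^2\lesssim L(C+\Delta)$, in either case
$$\Delta N\lesssim L+\frac{CL}\Delta+L\Gamma.$$
Using also $N\le T$,
$$\Delta N\lesssim L+\min\Big\{T\Delta,\frac{CL}\Delta\Big\}+\min\{T\Delta,L\Gamma\}.$$
The middle term is at most $\min\{\sqrt{CTL},CL/\Delta_{\min}\}$. Adding the explorer's regret from Lemma 10 completes the proof. ∎

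## B Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* The last term of Theorem 3 vanishes if $\Delta_b=0$, so let $\Delta_b>0$. The first entry of the minimum in (5) comes directly from $\Gamma$. The inequality $\mu^\star\ge\Delta_b$ and the choice $x=x^\star$ give, respectively,
$$\Gamma\le\frac{C+1}{\alpha\Delta_b},\qquad\Gamma\le1+\frac{V^\star+C}{\Delta_b}.$$
The other two entries now follow from $\min\{T\Delta_b,a/\Delta_b\}\le\sqrt{aT}$.

If $v<\infty$, then $C,V^\star\le v-1$. The first bound in (6) follows from (5) when $L\le T$, and from $\mathrm{Regret}(T)\le T$ otherwise. The second follows from Theorem 3 and $\Gamma\le2v/\Delta_b\le2v/\Delta_{\min}$. Here we use $\Delta_{\min}\le1$, which holds unless all arms are optimal and the regret is zero. ∎

*Proof of Proposition 5.* We again work on $\mathcal E$. Note that $M\ge1$, and put
$$\psi(n)=M^{\frac1{1+\epsilon}}(L/n)^{\frac\epsilon{1+\epsilon}}.$$
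The function $\psi$ is decreasing, $n\psi(n)$ is increasing, and $n\psi(n)\ge L$ for $n\ge L$. We must show $\mathrm{Regret}(T)\lesssim T\psi(T)$.

For $a\ge-1/2$ we have $a^2/(1+a)\le2|a|^{1+\epsilon}$, which we use in place of the inequality in (3). For $w=p_x/p_q$, convexity gives
$$\mathbb E_{p_q}|w-1|^{1+\epsilon}\le\mathbb E_{p_q}[w^{1+\epsilon}]+1\le2M.$$

*The explorer.* The conditional mean of $Z$ is now at most $1+16M\eta^{1+\epsilon}$. So (10) becomes $2^{j(1+\epsilon)}\ell_j<16Mk$. If $n\le T$ and $J=J_n>2$, this gives $2^{J-1}\ell_{J-1}\le16n\psi(n)$. Hence
$$\rho_n\le\tilde\rho(n):=\max\{80L,\ 1280\,n\psi(n)\}.$$

*The confidence bounds.* Let $n\le T$ satisfy $\psi(n)\le1$, which forces $n\ge L$. Choose $j$ with $n\psi(n)/L<2^j\le2n\psi(n)/L$. Then $j\ge1$ and $2^j\le n$. For $Y=Y^{x^\star}$ and $Y=Y^\Delta$, the argument of Lemma 11(2) gives
$$\mathrm{Low}(Y_{1:n})\ge\bar Y_n-4M2^{-j\epsilon}-\frac{2\cdot2^jL}n\ge\bar Y_n-8\psi(n).\tag{17}$$

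*The fallback rounds.* Assume $\Delta=\Delta_b>0$. Redefine $n_0$ as the least integer with $\psi(n_0)\le\Delta/5120$. Then $n_0\ge L>2$, and (13) holds with $\tilde\rho$ in place of $\bar\rho$.

By (17), $\check\Delta\ge\Delta/4$ once $\min\{n,m\}\ge n_0$, and $\check g(x^\star)\ge\Delta/2$ once $m\ge n_0$. These are the facts used in Steps 1 and 3 of Section A.5, with $x=x^\star$ and $m_x=n_0$. Those steps give $N\le3n_0$.

Let $k=\min\{T,n_0-1\}$. Then $N\le6k$ and $\Delta<5120\,\psi(k)$, so $\Delta N\lesssim k\psi(k)\le T\psi(T)$. The explorer contributes at most $\min\{T,\tilde\rho(T)\}\lesssim T\psi(T)$. ∎

## C Proof of Theorem 7

The set $\tilde{\mathcal X}$ contains $x_b$ and has at most $(2T)^d$ points, so $L\lesssim L'$. Its capacity is at most $C$. Its best arm has value at least $\mu_b$ and divergence at most $\bar V$ from the baseline.

Theorem 3 gives (4), and (5) bounds the regret against the best arm of $\tilde{\mathcal X}$. Each cube has $\ell_1$-diameter $2Dd/T$, so the value of that arm is within $2PDd/T$ of $\mu^\star$. This adds at most $2PDd$ to the regret.

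The last claim follows from $C,\bar V\le v-1$ when $L'\le T$, and from $\mathrm{Regret}(T)\le T$ otherwise. ∎

## D Proof of Theorem 8

**The hyperpolicies.** Put
$$\beta=2\mu_b\le1,\qquad\omega=\frac{4\mu_b}{C_0}\le\frac14,\qquad\lambda=\frac{C_0}{2V_0}\le\frac12.$$
The policy parameter $\theta$ ranges over the cube $\{0,1\}^{K-1}$ and two further points $\bot$ and $\diamond$. Let $Q$ be the law of independent Bernoulli$(\omega)$ coordinates on the cube, and let $Q_k=Q(\cdot\,|\,\theta_k=1)$. Writing $\mathbf 1_\bot$ and $\mathbf 1_\diamond$ for point masses, define
$$\nu_b=(1-\beta)\mathbf 1_\bot+\beta(1-\lambda)\mathbf 1_\diamond+\beta\lambda Q,\qquad\tilde\nu_k=(1-\beta)\mathbf 1_\bot+\beta Q_k.$$
The baseline is $\nu_b$. Arm $k\in\{1,\dots,K-1\}$ is $\nu_k=(\nu_b+\tilde\nu_k)/2$.

A sample is $z=(\theta,r)$ with $r\in\{0,1\}$, and $f(z)=r$. The law of $r$ given $\theta$ does not depend on the arm. So likelihood ratios and divergences between arms equal those between their hyperpolicies.

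On the cube, every hyperpolicy is at most $(\beta/\omega)Q$. By (1), $C\le\beta/\omega\le C_0$.

If $V_0<\infty$, direct computation gives
$$\sum_\theta\frac{(\tilde\nu_k-\nu_b)^2}{\nu_b}\le\frac{\beta}{\lambda\omega}=V_0,\qquad\sum_\theta\frac{(\tilde\nu_k-\tilde\nu_l)^2}{\nu_b}\le\frac{2\beta}{\lambda\omega}=2V_0.$$
Set $\tilde\nu_b=\nu_b$. Every hyperpolicy is at least $\nu_b/2$, so for any two arms
$$\chi^2(\nu_x\|\nu_{x'})\le\frac12\sum_\theta\frac{(\tilde\nu_x-\tilde\nu_{x'})^2}{\nu_b}\le V_0.$$

**The environments.** Put
$$\gamma=\frac\Delta{\mu_b}\le\frac18,\qquad\kappa=\frac{2\gamma}{1-\omega}\le\frac{8\gamma}3,\qquad a=\frac12-\gamma-\kappa\omega.$$
Both $a$ and $a+\kappa=1/2+\gamma$ lie in $[1/4,3/4]$. In environment $i\in\{1,\dots,K-1\}$, the mean of $r$ is

- $0$ at $\bot$;
- $1/2+\lambda\gamma/(1-\lambda)$ at $\diamond$;
- $a+\kappa\theta_i$ on the cube.

The baseline then has value $\mu_b$, arm $i$ has value $\mu_b+\Delta$, and all other arms have value $\mu_b-\Delta$. These environments form the family.

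A reference environment $0$ has mean $a$ on the whole cube and is otherwise the same. Fix an algorithm, and let $\mathbb P_i$ be the law of its run in environment $i$.

For a single pull of arm $x$, the chi-squared divergence between environments $i$ and $0$, in either direction, is at most
$$\tfrac{16}3\kappa^2\,\nu_x(\theta_i=1)\le40\gamma^2\,\nu_x(\theta_i=1).$$
Let $\iota=40\gamma^2\beta\omega=320\Delta^2/C_0$. This divergence is then at most
$$\iota/\omega\ \text{ for arm }i,\qquad\iota\ \text{ for an arm }k\ne i,\qquad\lambda\iota\ \text{ for the baseline.}\tag{18}$$

**An arm that is rarely pulled.** Define
$$n=\min\Big\{T,\Big\lfloor\frac\Lambda{12\iota}\Big\rfloor\Big\},\qquad\phi=\min\Big\{1,\max\Big\{\lambda,\frac{2\alpha\mu_b}\Delta\Big\}\Big\},\qquad t=\min\{T,\lfloor n/\phi\rfloor\}.$$
Since $\iota\le5/32$ and $\Lambda\ge\log256$, we have $n\ge1$. Also $n\le t$ and $\lambda t\le\phi t\le n$.

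Let $\tau$ be the earlier of round $t$ and the round of the $n$-th non-baseline pull. Let $E_k$ be the event that arm $k$ is pulled more than $\omega n/2$ times in rounds $1,\dots,\tau$. At most $2/\omega$ of these events can occur together. Hence some $i$ satisfies
$$\mathbb P_0(E_i)\le\frac2{\omega(K-1)}\le\pi:=\frac{C_0}{\mu_bK}\le\frac1{16}.$$
Fix this $i$, and note that $e^\Lambda=1/(\pi\delta)$.

**Change of measure.** Call round $s$ *counted* if $s\le\tau$ and arm $i$ is pulled at most $\omega n/2$ times in rounds $1,\dots,s$. The counted rounds form an initial segment. Whether a round is counted is known before its sample is drawn. The event $E_i$ is determined by the algorithm's internal randomness and the samples of the counted rounds.

The likelihood ratio $d\mathbb P_i/d\mathbb P_0$ of these data is $\xi=\prod_{s\le t}\xi_s$. Here $\xi_s$ is the ratio for round $s$ if that round is counted, and $\xi_s=1$ otherwise.

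Let $1+d_s$ be the conditional second moment of $\xi_s$ under $\mathbb P_0$, given the past and the arm. By (18), on every path,
$$\sum_sd_s\le\frac{\omega n}2\cdot\frac\iota\omega+n\iota+t\lambda\iota\le3n\iota\le\frac\Lambda4.$$
The product $\prod_s\xi_s^2/(1+d_s)$ has mean one under $\mathbb P_0$, so $\mathbb E_0[\xi^2]\le e^{\Lambda/4}$. Exchanging the two environments gives $\mathbb E_i[\xi^{-2}]\le e^{\Lambda/4}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_i(E_i)^2\le e^{\Lambda/4}\,\mathbb P_0(E_i),\qquad\mathbb P_0(E_i^c)^2\le e^{\Lambda/4}\,\mathbb P_i(E_i^c).$$

If $\pi\le\delta$, then $e^{\Lambda/4}\le\pi^{-1/2}$, and the first inequality gives $\mathbb P_i(E_i)\le\pi^{1/4}\le1/2$. If $\pi>\delta$, then $e^{\Lambda/4}\le\delta^{-1/2}$, and the second gives $\mathbb P_i(E_i^c)\ge(15/16)^2\sqrt\delta$. Since $\delta\le1/16$, in both cases
$$\mathbb P_i(E_i^c)>2\delta.$$

**The regret.** Consider a run in environment $i$ on which $E_i$ fails and (4) holds up to round $T$. Arm $i$ is pulled at most $\omega n/2\le n/8$ times by round $\tau$.

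We claim that $\tau=t$. Otherwise there are exactly $n$ non-baseline pulls by round $\tau$, and
$$\sum_{s\le\tau}g(x_s)\le\frac{n\Delta}8-\frac{7n\Delta}8=-\frac{3n\Delta}4.$$
Moreover, $n\le\tau<t$ and $\phi t\le n$ force $\phi<1$, so $\phi\ge2\alpha\mu_b/\Delta$. Then $\alpha\mu_b\tau\le\phi t\Delta/2\le n\Delta/2$. This gives $B_\tau<0$, contradicting (4).

Every round in which arm $i$ is not pulled costs at least $\Delta$. Therefore
$$\mathrm{Regret}(T)\ge\Delta\Big(t-\frac n8\Big)\ge\frac78\Delta t\ge\frac78\min\Big\{T\Delta,\ \frac{\Delta\Lambda}{48\,\iota\phi}\Big\}.$$
Substituting
$$\iota=\frac{320\Delta^2}{C_0},\qquad\frac1\phi=\max\Big\{1,\min\Big\{\frac{2V_0}{C_0},\frac\Delta{2\alpha\mu_b}\Big\}\Big\}$$
gives the stated bound. ∎

## E Proof of Corollary 9

*Upper bound.* We apply (5). The condition $K/\delta\ge\log T$ gives $L\lesssim\ell$. Next,
$$\frac{C+\Delta_b}{\mu^\star}\le\frac{C_0}{\mu_b}+1\le\frac{2C_0}{\mu_b}.$$
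Finally, $\sqrt{C_0T\ell}\le\mu_bT\le C_0T$ implies $\ell\le\sqrt{C_0T\ell}$, so the additive term $L$ is absorbed. Hence $R^\star\lesssim\mathcal R$.

*Lower bound.* Since $C_0/\mu_b\ge16$ and $K\ge(C_0/\mu_b)^2$, we have $K\ge16C_0/\mu_b$ and $\Lambda\ge\ell/2$. Apply Theorem 8 with $\Delta=\mathcal R/(8T)\le\mu_b/8$, so that $T\Delta=\mathcal R/8$.

If $\sqrt{C_0T\ell}\ge\mathcal R/2$, then $C_0\ell/\Delta\ge2\mathcal R$. Otherwise both $C_0\ell/(\alpha\mu_b)$ and $\sqrt{V_0T\ell}$ are at least $\mathcal R/2$, and the latter gives $V_0\ell/\Delta\ge2\mathcal R$. In either case the bound of Theorem 8 is at least a constant multiple of $\mathcal R$, so $R^\star\gtrsim\mathcal R$. ∎
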